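\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}

\DeclareMathOperator{\GHZ}{GHZ}
\DeclareMathOperator{\Tr}{Tr}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\bra}[1]{\left\langle#1\right|}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}}

\title{The success probability of entanglement distillation from Greenberger-Horne-Zeilinger shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several parties share Greenberger-Horne-Zeilinger (GHZ) states with arbitrary Schmidt coefficients along the edges of a connected hypergraph, and want to turn many copies into GHZ states held by all of them. Vrana and Christandl found the largest rate at which this can be done with nonzero probability. We give a single-letter formula for the optimal exponent of that probability at every rate, and more generally for the asymptotic trade-off between rate, success probability and fidelity. The formula is attained by LOCC and cannot be beaten by separable operations.
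\end{abstract}

\section{Introduction}\label{sec:intro}

The number of GHZ states that can be distilled from a network of smaller entangled states depends on how often the parties are prepared to fail. Three parties sharing a triangle of Einstein-Podolsky-Rosen (EPR) pairs obtain asymptotically two GHZ states per copy if any nonzero success probability is acceptable \cite{Strassen}. It was shown recently that they obtain only $3/2$ if the error has to vanish \cite{Sun,SE,IRT}. This paper determines what happens between these extremes, for every network of GHZ-type states. We begin by fixing the setting.

Let $G=(V,E)$ be a connected hypergraph on $V=\{1,\ldots,k\}$, $k\ge2$. Parallel edges are allowed, and each edge has at least two vertices. For $e\in E$ let $P_e$ be a strictly positive probability distribution on a finite set $X_e$ with $|X_e|\ge2$. The initial and target states are
\begin{equation}\label{eq:state}
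\psi=\bigotimes_{e\in E}\sum_{x\in X_e}\sqrt{P_e(x)}\bigotimes_{v\in e}\ket{x}_v,
\qquad
\GHZ_M=\frac{1}{\sqrt M}\sum_{i=1}^M\ket{i}^{\otimes k}.
\end{equation}
By the Schmidt decomposition, every connected network of entangled bipartite pure states has this form. Logarithms are to base $2$.

\begin{defn}
A separable protocol on $n$ copies is a finite family of operators $A=A_1\otimes\cdots\otimes A_k$ with $\sum_AA^*A\le I$, where $A_v$ maps the space of party $v$ to $\mathbb{C}^M$. Its success probability $p$ and its fidelity $F$ are given by
\begin{equation}
p=\sum_A\|A\psi^{\otimes n}\|^2,\qquad pF=\sum_A|\bra{\GHZ_M}A\psi^{\otimes n}|^2.
\end{equation}
It is an LOCC protocol if the operators are the successful branches of a procedure using local operations and classical communication.

A triple $(R,r,\kappa)$ of nonnegative real numbers is achievable if there are protocols with $M\ge2^{nR-o(n)}$, $p\ge2^{-nr-o(n)}$ and $F\ge2^{-n\kappa-o(n)}$. The pair $(R,r)$ is exactly achievable if the first two inequalities can be met with $F=1$.
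\end{defn}

Both the known results and ours are expressed through cuts and partitions of $G$.

\begin{defn}
Given weights $h_e\ge0$ and a partition $\cP$ of $V$, let
\begin{equation}
w_h(\cP)=\sum_{e\in E}\bigl(|\{B\in\cP:B\cap e\ne\emptyset\}|-1\bigr)h_e.
\end{equation}
For $\emptyset\ne S\subsetneq V$ with complement $\overline S$, the weight of the cut $S$ is $d_h(S)=w_h(\{S,\overline S\})$. The minimum cut and the deficiency at rate $R$ are
\begin{equation}
\lambda_h=\min_Sd_h(S),\qquad\delta_h(R)=\max_{\cP}\bigl((|\cP|-1)R-w_h(\cP)\bigr).
\end{equation}
The maximum includes the trivial partition $\{V\}$, so $\delta_h(R)\ge0$.
\end{defn}

We write the subscript $G$ when all weights are $1$. For a tuple $Q=(Q_e)_{e\in E}$ of distributions on the sets $X_e$, the subscript $Q$ means that $h_e$ is the Shannon entropy $H(Q_e)$, and $D(Q\|P)=\sum_eD(Q_e\|P_e)$ is the relative entropy. The minimum cut for $h_e=\log|X_e|$ is denoted by $\lambda_{\max}$.

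Vrana and Christandl \cite[Theorem 1 and Section 3]{VC} proved that the best rate with $F=1$ and $p>0$ is $\lambda_{\max}$. At the other extreme, Sun \cite{Sun} proved that the best LOCC rate with vanishing error is
\begin{equation}\label{eq:capacity}
R_0=\min_{|\cP|\ge2}\frac{w_P(\cP)}{|\cP|-1}.
\end{equation}
For graphs this was also obtained by Shekhar and Elkouss \cite{SE}, together with a strong converse, and for graphs of maximally entangled pairs by Ishihara, Roga and Takeoka \cite{IRT}.

Less is known about the probability at rates above $R_0$. For two parties its exponent was found by Hayashi et al.\ \cite{HKMMW}, and for arbitrary bipartite pure targets by Jensen and Vrana \cite{JV}. Vrana \cite{Vrana} treats the distillation of EPR pairs from tripartite states. Bug\'ar and Vrana \cite{BV} turn any degeneration, such as those of \cite{VC}, into a protocol with an explicit finite exponent, which bounds the optimal one from above.

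For real $R$ and $\kappa\ge0$ define, with $\min\emptyset=\infty$,
\begin{align}
\cE(R)&=\min\bigl\{D(Q\|P)+\delta_Q(R):\lambda_Q\ge R\bigr\},\label{eq:E}\\
u(R,\kappa)&=\min_{0\le s\le\kappa}\bigl(s+\cE(R-s)\bigr).\label{eq:u}
\end{align}
Our main result is the following.

\begin{thm}\label{thm:main}
For every state $\psi$ as in \eqref{eq:state}, the following hold both for LOCC and for separable protocols.
\begin{enumerate}
\item[(i)] $(R,r)$ is exactly achievable if and only if $r\ge\cE(R)$.
\item[(ii)] $(R,r,\kappa)$ is achievable if and only if $r+\kappa\ge u(R,\kappa)$.
\end{enumerate}
In particular, if every $P_e$ is uniform on two points, the optimal exponent for exact distillation is $\delta_G(R)$ for all $0\le R\le\lambda_G$.
\end{thm}

The two known rates can be read off from $\cE$: it is finite precisely when $R\le\lambda_{\max}$, and zero precisely when $R\le R_0$. The minimization in \eqref{eq:E} is a convex program over a compact set. Hence $\cE$ is nondecreasing, convex and lower semicontinuous, and so continuous on $(-\infty,\lambda_{\max}]$. The function $u$ is also lower semicontinuous.

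We briefly describe the proof. Up to rate $R_0$ the parties can announce hash values until each of them knows all the labels. This is the method of Csisz\'ar and Narayan \cite{CN}, made coherent in \cite{VC2}. Above $R_0$ we let them announce less and guess the rest. Most guesses are then wrong, and the wrong ones have to be removed without exception. The construction of \cite{VC} yields a test that does this, but the test occupies a fresh block of copies. Our protocol superimposes the test for one block on the distillation from the next, in the spirit of block Markov coding \cite{CEG}, so that only one block is lost in total.

For the converse we use an idea of \cite{Sun,SE}, which is to compare a protocol with its action on a product of marginals. This accounts for the partitions, but not for the constraint $\lambda_Q\ge R$, which has to be imposed on the \emph{same} $Q$. To impose it, we uncross the relevant cuts into a tree. We then use the tree to build a vector close to the target which is orthogonal to the contributions of all types that violate one of these cuts.

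\section{Proof of main result}\label{sec:proof}

We start with the protocol, assuming at first that every $P_e$ is uniform on $\F_2$. Fix $0<R<\lambda_G$ and a large block length $\ell$, and put
\begin{equation}
X=(\F_2^\ell)^E,\qquad m=\lfloor\ell R\rfloor-3k.
\end{equation}
For $x\in X$ let $x|_v=(x_e)_{e\ni v}$ be the part seen by party $v$. Then
\begin{equation}
\psi^{\otimes\ell}=|X|^{-1/2}\sum_{x\in X}\ket{x|_1}\cdots\ket{x|_k}.
\end{equation}

The first ingredient is an equality test. We use the following result of \cite[Theorem 3]{VC}, which rests on \cite{LSS}: with $\nu=|E|-\lambda_G$, there are vectors $c_e\in\mathbb{Z}^\nu$ ($e\in E$) such that any $\nu$ of them are linearly independent, and $\langle c_e,c_f\rangle=0$ whenever $e$ and $f$ have no common vertex. We combine it with Behrend's device of fixing the values of quadratic forms \cite{Behrend}. See \cite{CVZ} for the passage from combinatorial degenerations to sets of this kind, and \cite{AES} for the use of such sets in equality testing.

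\begin{thm}\label{thm:check}
For all large $\ell$ there is a map $\Delta:\F_2^m\to X$ with the following property. If $y\in X$ and $y|_v=\Delta(j_v)|_v$ for every $v\in V$, then $j_1=\cdots=j_k$.
\end{thm}
\begin{proof}
Let $a=\lfloor\sqrt\ell\rfloor$ and identify the cube $\{0,\ldots,2^a-1\}^a\subseteq\mathbb{Z}^a$ with a subset of $\F_2^\ell$. For a tuple $x=(x_e)_{e\in E}$ of points of the cube, let $\Gamma(x)=\sum_ec_e\otimes x_e\in\mathbb{Z}^{\nu a}$. There are $2^{|E|a^2}$ tuples. The map $\Gamma$ takes at most $2^{\nu a^2+O(a)}$ values, and the integer Gram matrix $(\langle x_e,x_f\rangle)_{e,f}$ takes at most $2^{O(a)}$ values. So at least $2^{\lambda_G\ell-O(\sqrt\ell)}\ge2^m$ tuples have a common value $\Gamma_0$ and a common Gram matrix $(g_{ef})$. Let $\Delta$ be an injection into this set of tuples.

Take $y$ as in the statement. If $e$ and $f$ have a common vertex then $\langle y_e,y_f\rangle=g_{ef}$, and otherwise $\langle c_e,c_f\rangle=0$. Moreover, $y_e$ is the $e$-th entry of some tuple in the set, so $\langle c_e\otimes y_e,\Gamma_0\rangle=\sum_f\langle c_e,c_f\rangle g_{ef}$. Consequently
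\begin{equation}
\|\Gamma(y)\|^2=\langle\Gamma(y),\Gamma_0\rangle=\|\Gamma_0\|^2=\sum_{e,f}\langle c_e,c_f\rangle g_{ef},
\end{equation}
which gives $\Gamma(y)=\Gamma_0$. At least $\lambda_G$ edges contain $v$, so $y$ and $\Delta(j_v)$ differ on at most $\nu$ edges. The corresponding vectors $c_e$ are independent, and therefore $y=\Delta(j_v)$. This holds for every $v$, and $\Delta$ is injective.
\end{proof}

The second ingredient is a family of hash functions, together with a rule for guessing. The hash rates come from the standard Dilworth truncation argument for submodular functions (see \cite{Schrijver}).

\begin{thm}\label{thm:hash}
For all large $\ell$ there are linear maps $\beta:X\to\F_2^b$ and $\iota:\F_2^m\to\ker\beta$ such that $\beta$ is surjective and has the form $\beta(x)=(\beta_v(x|_v))_{v\in V}$, the map $j\mapsto\iota(j)|_v$ is injective for every $v$, and
\begin{equation}\label{eq:hashsize}
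b+m\ge\ell\bigl(|E|-\delta_G(R)\bigr)-4k-1.
\end{equation}
\end{thm}
\begin{proof}
Let $g(B)$ be the number of edges meeting $B\subseteq V$. This function is submodular, and $g(B)\ge\lambda_G>R$ for $B\ne\emptyset$. Write $\rho(B)=\sum_{v\in B}\rho_v$, and maximize $\rho(V)$ over nonnegative vectors $\rho$ satisfying $\rho(B)\le g(B)-R$ for all nonempty $B$. At a maximum, every vertex belongs to a set whose constraint is tight. By submodularity, the union of two intersecting tight sets is tight. The maximal tight sets thus form a partition $\cP$, and
\begin{equation}\label{eq:dilworth}
\rho(V)=\sum_{B\in\cP}(g(B)-R)=|E|+w_G(\cP)-|\cP|R\ge|E|-R-\delta_G(R).
\end{equation}

For each $v$ choose linear forms in $x|_v$ independently and uniformly at random: $\lfloor\ell\rho_v\rfloor$ of them as the components of $\beta_v$, and $m+k$ auxiliary ones. Then \eqref{eq:hashsize} follows from \eqref{eq:dilworth}.

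Fix $v$, and consider the components of $\beta$ together with the auxiliary forms of $v$. A nontrivial linear combination involving forms of exactly the parties in $B$ is a uniformly random form in $\ell g(B)$ variables. There are at most $2^{\ell\rho(B)+m+k}\le2^{\ell g(B)-2k}$ such combinations. Summing over $v$ and $B$, the probability that any combination vanishes is at most $k2^k2^{-2k}<1$. Fix a choice for which none does. Then $\beta$ is surjective, and the auxiliary forms of each $v$ are independent on $\ker\beta$. Hence $\{x|_v:x\in\ker\beta\}$ has dimension at least $m+k$.

Now let $\iota:\F_2^m\to\ker\beta$ be a uniformly random linear map. The probability that $\iota(j)|_v=0$ for some $j\ne0$ and some $v$ is at most $k2^m2^{-m-k}<1$.
\end{proof}

We next chain the two ingredients together.

\begin{thm}\label{thm:uniform}
If every $P_e$ is uniform on $\F_2$ and $0<R<\lambda_G$, then $(R,\delta_G(R))$ is exactly achievable by LOCC.
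\end{thm}
\begin{proof}
For each $\tau\in\F_2^b$ fix $z_\tau\in X$ with $\beta(z_\tau)=\tau$. Take $T+1$ blocks of $\ell$ copies, so that the state is a uniform superposition over $(x^1,\ldots,x^{T+1})\in X^{T+1}$. Party $v$ sets $y_v^1=x^1|_v$ and does the following for $t=1,\ldots,T$.
\begin{enumerate}
\item It announces $\beta_v(y_v^t)$. Together the announcements form $\tau^t\in\F_2^b$.
\item It declares failure unless $y_v^t=(z_{\tau^t}+\iota(j))|_v$ for some $j$. This $j$ is unique and is denoted by $j_v^t$.
\item It sets $y_v^{t+1}=(x^{t+1}+\Delta(j_v^t))|_v$.
\end{enumerate}
Finally each party announces $y_v^{T+1}$. The run succeeds if there is $y^{T+1}\in X$ with $y_v^{T+1}=y^{T+1}|_v$ for all $v$. Only the announcements, including whether step 2 fails, are measured. Each is a function of the party's basis label and of earlier announcements, so it is obtained by a local projective measurement.

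Fix a successful transcript $(\tau^1,\ldots,\tau^T,y^{T+1})$ and a term of the superposition that produces it. Suppose that for some $t\le T$ the $y_v^{t+1}$ are the restrictions of a single $y^{t+1}\in X$, as they are for $t=T$. Then $\Delta(j_v^t)|_v=(y^{t+1}-x^{t+1})|_v$ for all $v$. By Theorem \ref{thm:check} the $j_v^t$ have a common value $j^t$, and so the $y_v^t$ are the restrictions of $y^t=z_{\tau^t}+\iota(j^t)$. By downward induction this holds for every $t$, and the term is
\begin{equation}\label{eq:terms}
x^1=y^1,\qquad x^{t+1}=y^{t+1}-\Delta(j^t)\quad(1\le t\le T).
\end{equation}

Conversely, for any $(\tau^1,\ldots,\tau^T,y^{T+1})$ and any $(j^1,\ldots,j^T)$, the term \eqref{eq:terms} produces this transcript, and every party computes $(j^1,\ldots,j^T)$ from its own label. After success the state is therefore exactly $\GHZ_M$ with $M=2^{mT}$, up to local relabelling. There are $2^{bT}|X|$ successful transcripts, each of probability $2^{mT}|X|^{-T-1}$. By \eqref{eq:hashsize},
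\begin{equation}
\log p=T(b+m-\ell|E|)\ge-T\bigl(\ell\delta_G(R)+4k+1\bigr).
\end{equation}
Given $n$ copies, take $\ell=T+1=\lfloor\sqrt n\rfloor$.
\end{proof}

From here on the $P_e$ are arbitrary. A type is a tuple $Q$ in which each $Q_e$ is the empirical distribution of a sequence in $X_e^n$. Let $\mathcal{T}_e$ be the set of such sequences and $N_e=|\mathcal{T}_e|$. There are at most $J=\prod_e(n+1)^{|X_e|}$ types, and
\begin{equation}\label{eq:types}
\psi^{\otimes n}=\sum_Q\sqrt{\gamma_Q}\,\Phi_Q,\qquad
\Phi_Q=\bigotimes_{e\in E}N_e^{-1/2}\sum_{x\in\mathcal{T}_e}\bigotimes_{v\in e}\ket{x}_v.
\end{equation}
Here $N_e\le2^{nH(Q_e)}$ and $\gamma_Q\le2^{-nD(Q\|P)}$, and both bounds are tight up to a factor $J$ \cite{CK}.

\begin{proof}[Proof of achievability in Theorem \ref{thm:main}]
(i) The case $R=0$ is trivial. Let $0<\epsilon<R\le\lambda_{\max}$ and let $Q$ attain the minimum in \eqref{eq:E}. Choose rational weights $h_e=a_e/a\ge0$, with $h_e<H(Q_e)$ unless both are zero, so close to $H(Q_e)$ that
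\begin{equation}
\lambda_h>R-\epsilon,\qquad\delta_h(R-\epsilon)\le\delta_Q(R)+\epsilon.
\end{equation}
The parties measure the type, and continue only if it equals a prescribed type tending to $Q$. This has probability $2^{-nD(Q\|P)-o(n)}$.

A uniform GHZ state with $N$ levels can be reduced to any $N'\le N$ levels with probability at least $1/2$, by measuring which of $\lfloor N/N'\rfloor$ disjoint groups of $N'$ levels is occupied. For large $n$ the parties can thus reduce each edge $e$ to $2^{a_e\lfloor n/a\rfloor}$ levels. They now hold $\lfloor n/a\rfloor$ copies of the uniform qubit state of the hypergraph in which $e$ is repeated $a_e$ times. Theorem \ref{thm:uniform}, applied at rate $a(R-\epsilon)$, shows that $(R-\epsilon,\cE(R)+\epsilon)$ is exactly achievable. Let $\epsilon$ tend to zero slowly with $n$.

(ii) Choose $s\in[0,\kappa]$ with $r+\kappa\ge s+\cE(R-s)$. By (i) the parties can produce $\GHZ_{M_0}$, $M_0\ge2^{n(R-s)-o(n)}$, with probability $p_0\ge2^{-n\cE(R-s)-o(n)}$. (If $s\ge R$, take $M_0=p_0=1$.) They embed this state into $M=\max\{M_0,\lceil2^{nR}\rceil\}$ levels. They also declare success on enough of the failed runs to have $p=\max\{p_0,2^{-nr}\}$. Then
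\[
F\ge\frac{M_0}{M}\cdot\frac{p_0}{p}\ge2^{-ns-n(\kappa-s)-o(n)}.\qedhere
\]
\end{proof}

We turn to the converse. Represent each cut by its side not containing the vertex $k$. A family $\cL$ of such sets is \emph{laminar} if any two members are nested or disjoint; it may be empty, and it has at most $2k-3$ members. A partition is \emph{compatible} with $\cL$ if every member of $\cL$ is a union of blocks. We first show, by the uncrossing technique of combinatorial optimization \cite{Schrijver}, that one laminar family and its compatible partitions already determine $u(R,\kappa)$.

\begin{thm}\label{thm:uncross}
Let $\kappa\ge0$ and $R-\kappa<\lambda_{\max}$. There is a laminar family $\cL$ with the following property. Whenever $Q$ and $s\in[0,\kappa]$ satisfy $d_Q(S)\ge R-s$ for all $S\in\cL$, some partition $\cP$ compatible with $\cL$ satisfies
\begin{equation}\label{eq:uncross}
D(Q\|P)+s+(|\cP|-1)(R-s)-w_Q(\cP)\ge u(R,\kappa).
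\end{equation}
\end{thm}
\begin{proof}
Consider the convex functions
\begin{equation}
a_\cP=(|\cP|-1)(R-s)-w_Q(\cP),\qquad b_S=R-s-d_Q(S)
\end{equation}
of $Q$ and $s\in[0,\kappa]$. The number $u(R,\kappa)$ is the minimum of $D(Q\|P)+s+t$, with $t\in\mathbb{R}$, subject to $a_\cP\le t$ and $b_S\le0$ for all $\cP$ and $S$. These constraints hold strictly when $Q$ is uniform, $s=\kappa$ and $t$ is large. By Lagrange duality there are $\mu_\cP,\theta_S\ge0$ with $\sum_\cP\mu_\cP=1$ such that
\begin{equation}\label{eq:dual}
D(Q\|P)+s+\sum_\cP\mu_\cP a_\cP+\sum_S\theta_Sb_S\ge u(R,\kappa)\quad\text{for all }Q,s.
\end{equation}
The set of such $(\mu,\theta)$ is closed, and it is bounded because all $b_S$ are negative at the point just mentioned. Choose an element minimizing $\sum_S\theta_S$ and, subject to this, maximizing $\sum_S\theta_S|S|^2$. Let $\cL$ be the support of $\theta$.

Suppose $S,S'\in\cL$ are neither nested nor disjoint. Cut weights are submodular, so $b_{S\cap S'}+b_{S\cup S'}\ge b_S+b_{S'}$. Moving a small equal weight from $S,S'$ to $S\cap S',S\cup S'$ preserves \eqref{eq:dual} and $\sum_S\theta_S$, and increases $\sum_S\theta_S|S|^2$. This is impossible, so $\cL$ is laminar.

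Suppose $\mu_\cP>0$, $S\in\cL$, and a block $B\in\cP$ meets both $S$ and $\overline S$. Form $\cP'$ by splitting $B$ into $B\cap S$ and $B\setminus S$. Any edge meeting both halves crosses $S$, so $a_{\cP'}\ge a_\cP+b_S$. Decreasing $\mu_\cP$ and $\theta_S$ by a small amount, and increasing $\mu_{\cP'}$ by the same amount, preserves \eqref{eq:dual} and decreases $\sum_S\theta_S$. This too is impossible, so $\mu$ is supported on compatible partitions.

If $b_S\le0$ for all $S\in\cL$, then \eqref{eq:dual} implies \eqref{eq:uncross} for some $\cP$ in the support of $\mu$.
\end{proof}

Next we need an estimate for the states $\Phi_Q$. Fix a type $Q$ and a nonempty $S\subseteq V$. Let $z$ range over assignments of labels in $\mathcal{T}_e$ to the edges $e$ crossing $S$, and $y$ over such assignments to the edges contained in $S$. Let $\Xi_S$ be the matrix whose column $z$ is
\begin{equation}
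\sum_y\bigotimes_{v\in S}\ket{(y,z)|_v},
\end{equation}
and let $N(S)=\prod_{e\cap S\ne\emptyset}N_e$. The dependence on $Q$ is suppressed. Then $\sigma_S=\Xi_S\Xi_S^*/N(S)$ is the reduced density operator of $\Phi_Q$ on $S$, and $\Xi_V=\sqrt{N(V)}\,\Phi_Q$. For $S\ne V$ the matrix $\Xi_S$ has at most $2^{nd_Q(S)}$ columns.

If $S$ is the disjoint union of $S_1,\ldots,S_l$ and $\alpha_j$ is a row vector on the space of the parties in $S_j$, then
\begin{equation}\label{eq:contract}
\|(\alpha_1\otimes\cdots\otimes\alpha_l)\Xi_S\|\le\prod_{j=1}^l\|\alpha_j\Xi_{S_j}\|.
\end{equation}
This is a form of Finner's inequality \cite{Finner}, used in the same way in \cite{Sun,SE}. By induction it suffices to check it for $l=2$. With $f_j=\alpha_j\Xi_{S_j}$, the vector on the left has entries $\sum_yf_1(y,z_0,z_1)f_2(y,z_0,z_2)$. Here $y$ labels the edges inside $S$ that meet both $S_1$ and $S_2$. The labels $z_0,z_1,z_2$ belong to the edges crossing $S$ that meet both sets, only $S_1$, and only $S_2$, respectively. By Cauchy--Schwarz in $y$, its squared norm is at most $\sum_{z_0}\|f_1(\cdot,z_0,\cdot)\|^2\|f_2(\cdot,z_0,\cdot)\|^2\le\|f_1\|^2\|f_2\|^2$.

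We can now construct the vectors against which the output of a protocol will be tested. Put $K=16k^3J$, a polynomial in $n$.

\begin{thm}\label{thm:test}
Fix a separable protocol, a laminar family $\cL$, a number $0<\eta\le1$ and sets of types $\cQ_0,\cQ_1$. Suppose that each $Q\in\cQ_0$ is assigned a set $S_Q\in\cL$ with $2^{nd_Q(S_Q)}\le\eta M$, and each $Q\in\cQ_1$ a nontrivial partition $\cP_Q$ compatible with $\cL$. Then there are row vectors $\Lambda_A$, one for each operator of the protocol, such that
\begin{enumerate}
\item[(a)] $\|\Lambda_A-\bra{\GHZ_M}\|^2\le K\eta$;
\item[(b)] $\Lambda_AA\Phi_Q=0$ for $Q\in\cQ_0$;
\item[(c)] $\sum_A|\Lambda_AA\Phi_Q|^2\le\eta\,(\eta M)^{1-|\cP_Q|}\,2^{nw_Q(\cP_Q)}$ for $Q\in\cQ_1$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $A$, and write $A_S=\bigotimes_{v\in S}A_v$ and $M'=\eta M$. Let $\|\cdot\|_2$ be the Hilbert--Schmidt norm, and let $\nabla=\sum_i\ket{i}\bra{i\ldots i}$, acting on any positive number of copies of $\mathbb{C}^M$. View $\cL\cup\{V\}$ as a tree with root $V$. The children of a node $S$ are the maximal members of $\cL$ properly contained in $S$. Call a vertex of $S$ \emph{loose} if it lies in no child. Each block of a compatible partition consists of loose vertices of a single node.

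We define matrices $W_S:(\mathbb{C}^M)^{\otimes S}\to\mathbb{C}^M$, working from the leaves to the root. Suppose they are defined for the children of $S$, and set
\begin{equation}
U_S=\nabla\Bigl(\bigotimes_{C\text{ child}}W_C\otimes\bigotimes_{v\text{ loose}}I_v\Bigr).
\end{equation}
For $Q\in\cQ_1$, the \emph{inputs} of $S$ are the matrices $Y_C=W_CA_C\Xi_C$ for the children $C$, and $L_B=\nabla A_B\Xi_B$ for the blocks $B\in\cP_Q$ made of loose vertices of $S$. Each input has $M$ rows. Call an index $i$ \emph{light} at $S$ if
\begin{equation}\label{eq:light}
\|\bra{i}L\|^2\le\|L\|_2^2/M'
\end{equation}
for every input $L$ of $S$ and every $Q\in\cQ_1$. Each matrix violates \eqref{eq:light} for at most $M'$ indices, and there are at most $kJ$ matrices. So the coordinate projection $Z_S$ onto the light indices has corank at most $kJM'$.

Let $\Pi_S$ be the orthogonal projection whose kernel is spanned by the columns of $Z_SU_SA_S\Xi_S$, for all $Q\in\cQ_0$ with $S_Q=S$. Its corank is at most $JM'$, and $\Pi_V=I$. With $\ket{+}=M^{-1/2}\sum_i\ket{i}$, define
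\begin{equation}
W_S=\Pi_SZ_SU_S,\qquad\Lambda_A=\bra{+}W_V.
\end{equation}

(a) The vector $\Lambda_A^*$ is obtained from $\ket{+}$ by applying, from the root down, isometries $\nabla^*$ and at most $2|\cL|+1\le4k$ projections, each acting on one tensor factor. If the projections are left out, the result is $\GHZ_M$. In that unperturbed sequence, the coordinate projection $Z_V$ would act on $\ket{+}$. Every other projection would act on one factor of a GHZ state with at least two factors, because the vertex $k$ is loose at the root. In either case a projection of corank $c$ moves the unperturbed vector by $\sqrt{c/M}$. All the maps are contractions, so the total error is at most the sum of these, which is at most $4k\sqrt{kJ\eta}$.

(b) For $S=S_Q$ we have $W_SA_S\Xi_S=0$, so $W_SA_S$ vanishes on the support of $\sigma_S$, and $(W_SA_S\otimes A_{\overline S})\Phi_Q=0$. The matrix $W_V$ factors through $W_S\otimes I_{\overline S}$.

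(c) Fix $Q\in\cQ_1$. By \eqref{eq:contract}, row $i$ of $U_SA_S\Xi_S$ has norm at most $\prod_L\|\bra{i}L\|$, where $L$ runs over the inputs of $S$. For $S\in\cL$, apply \eqref{eq:light} to all inputs but one. This gives
\begin{equation}\label{eq:node}
\frac{\|Y_S\|_2^2}{M'}\le\frac{1}{M'}\sum_{i\text{ light}}\prod_L\|\bra{i}L\|^2\le\prod_L\frac{\|L\|_2^2}{M'}.
\end{equation}
The root has at least two inputs: either it has a child as well as the loose vertex $k$, or its inputs correspond to all the blocks of $\cP_Q$. Apply Cauchy--Schwarz to two of them and \eqref{eq:light} to the others, and then use \eqref{eq:node} down the tree:
\begin{equation}
\begin{split}
|\Lambda_AA\Xi_V|^2
&\le\frac1M\Bigl(\sum_{i\text{ light}}\prod_L\|\bra{i}L\|\Bigr)^2\\
&\le\frac{(M')^2}{M}\prod_L\frac{\|L\|_2^2}{M'}
\le\frac{(M')^2}{M}\prod_{B\in\cP_Q}\frac{\|L_B\|_2^2}{M'}.
\end{split}
\end{equation}
We have $\|L_B\|_2^2\le N(B)\Tr A_B\sigma_BA_B^*$ and $\prod_{B\in\cP_Q}N(B)\le N(V)2^{nw_Q(\cP_Q)}$. Hence, with $\sigma=\bigotimes_{B\in\cP_Q}\sigma_B$,
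\begin{equation}
|\Lambda_AA\Phi_Q|^2\le\eta\,(M')^{1-|\cP_Q|}\,2^{nw_Q(\cP_Q)}\Tr A\sigma A^*.
\end{equation}
The state $\sigma$ does not depend on $A$, so $\sum_A\Tr A\sigma A^*\le1$.
\end{proof}

Together, the last two theorems give a bound for any finite number of copies.

\begin{thm}\label{thm:finite}
Let $\kappa\ge0$ and $R-\kappa<\lambda_{\max}$. Every separable protocol on $n$ copies with $M\ge2^{nR}$ satisfies
\begin{equation}\label{eq:finite}
p\bigl(F-2K2^{-n\kappa}\bigr)\le20KJ^2\,2^{-nu(R,\kappa)}.
\end{equation}
\end{thm}
\begin{proof}
Write $u=u(R,\kappa)$ and $\eta=2^{-n\kappa}$, and take $\cL$ from Theorem \ref{thm:uncross}. Let $\cQ_0$ consist of the types with $d_Q(S)<R-\kappa$ for some $S\in\cL$. Let $\cQ_1$ consist of the other types for which \eqref{eq:uncross} holds at $s=\kappa$ with a nontrivial compatible partition. Apply Theorem \ref{thm:test} with these cuts and partitions. We claim that every type satisfies
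\begin{equation}\label{eq:pertype}
\gamma_Q\sum_A|\Lambda_AA\Phi_Q|^2\le10K\,2^{-nu}.
\end{equation}
For $Q\in\cQ_0$ the left side is zero. For $Q\in\cQ_1$ it is at most $2^{-nu}$, by (c), \eqref{eq:uncross} and $\eta M\ge2^{n(R-\kappa)}$.

For any remaining type, the partition given by Theorem \ref{thm:uncross} at $s=\kappa$ is trivial. This forces $\cL=\emptyset$ and $D(Q\|P)+\kappa\ge u$. Put $s_0=\max\{0,u-D(Q\|P)\}\le\kappa$ and $\eta_0=2^{-ns_0}\ge\eta$. We show that
\begin{equation}\label{eq:rest}
\sum_A|\bra{\GHZ_M}A\Phi_Q|^2\le4K\eta_0.
\end{equation}
This is clear if $s_0=0$. Otherwise the trivial partition violates \eqref{eq:uncross} for every $0\le s<s_0$, so a nontrivial one satisfies it. Letting $s\to s_0$, we find a nontrivial $\cP$ with $w_Q(\cP)\le(|\cP|-1)(R-s_0)$. Apply Theorem \ref{thm:test} again, with $\eta_0$, the sets of types $\emptyset$ and $\{Q\}$, and this partition. The resulting vectors $\Lambda_A'$ satisfy $\sum_A|\Lambda_A'A\Phi_Q|^2\le\eta_0$. By (a) and $\sum_A\|A\Phi_Q\|^2\le1$, the left side of \eqref{eq:rest} is at most $2\eta_0+2K\eta_0$, as required.

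Using (a) once more, now for $\Lambda_A$, we get $\sum_A|\Lambda_AA\Phi_Q|^2\le8K\eta_0+2K\eta\le10K\eta_0$. Since $\gamma_Q\eta_0\le2^{-nu}$, this proves \eqref{eq:pertype}.

By \eqref{eq:types}, \eqref{eq:pertype} and Cauchy--Schwarz, $\sum_A|\Lambda_AA\psi^{\otimes n}|^2\le10KJ^22^{-nu}$. Finally, (a) gives $pF\le2\sum_A|\Lambda_AA\psi^{\otimes n}|^2+2K\eta p$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem \ref{thm:main}]
Suppose that $(R,r,\kappa)$ is achievable by separable protocols. Across a minimum cut, every vector $A\psi^{\otimes n}$ has Schmidt rank at most $2^{n\lambda_{\max}}$. Hence $F\le2^{n\lambda_{\max}}/M$, and so $R-\kappa\le\lambda_{\max}$.

Take $R'<R$ and $\kappa'>\kappa$. For large $n$ we have $M\ge2^{nR'}$ and $2K2^{-n\kappa'}\le F/2$. Theorem \ref{thm:finite} then gives $pF\le40KJ^22^{-nu(R',\kappa')}$, so $r+\kappa\ge u(R',\kappa')$. By lower semicontinuity, $r+\kappa\ge u(R,\kappa)$. This is the converse in (ii), and the case $\kappa=0$ gives the converse in (i).
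\end{proof}

\section{Discussion}

The exponent is easy to evaluate in several cases. If $G$ is a tree, the condition $\lambda_Q\ge R$ says that $H(Q_e)\ge R$ for all $e$, and it implies $\delta_Q(R)=0$. Thus $\cE(R)$ is the sum over the edges of the bipartite exponents of \cite{HKMMW}, and concentrating each edge separately is optimal.

If $G$ is a cycle of $k\ge3$ EPR pairs, a partition with $j\ge2$ blocks is crossed by at least $j$ edges, with equality for arcs. Therefore
\begin{equation}
\cE(R)=\max\{0,(k-1)R-k\},\qquad0\le R\le2.
\end{equation}
The rate $2$ of \cite{VC} is reached with probability $2^{-(k-2)n-o(n)}$, and with no smaller exponent. Since $u(R,0)=\cE(R)$, the exponent stays the same even if the fidelity is allowed to decay subexponentially. If all edges of the cycle have the same Schmidt distribution $P_1$, convexity and symmetry let us take all $Q_e$ equal, and
\begin{equation}
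\cE(R)=\min_{H(Q_1)\ge R/2}\Bigl(kD(Q_1\|P_1)+\max\{0,(k-1)R-kH(Q_1)\}\Bigr).
\end{equation}

For uniform qubit shares on any connected hypergraph, each block of a partition meets at least $\lambda_G$ edges. Hence $w_G(\cP)\ge|\cP|\lambda_G-|E|$ and $\cE(\lambda_G)\le|E|-\lambda_G$. The right side is the number of linear equations imposed in \cite{VC}. The partition into single vertices shows that equality holds when all degrees equal $\lambda_G$. For the complete $l$-uniform hypergraph, the optimal exponent at the maximal rate $\binom{k-1}{l-1}$ is thus $\binom{k-1}{l}$.

Finally, the target may also have arbitrary coefficients. For $k=2$ this is the problem solved in \cite{JV}.

\begin{thm}\label{thm:target}
Let $\psi$ be as in \eqref{eq:state}, let $\phi=\sum_y\sqrt{q(y)}\ket{y}^{\otimes k}$ for a finitely supported distribution $q$, and let $R>0$. The state $\psi^{\otimes n}$ can be converted exactly into $nR-o(n)$ copies of $\phi$ with probability at least $2^{-nr-o(n)}$, by LOCC or by separable operations, if and only if
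\begin{equation}\label{eq:target}
r\ge\cE\bigl(RH(q')\bigr)-RD(q'\|q)
\end{equation}
for every distribution $q'$ on the support of $q$.
\end{thm}
\begin{proof}
Given such a conversion, measure the type of the output and accept a type tending to $q'$. This shows that $(RH(q'),r+RD(q'\|q))$ is exactly achievable, so \eqref{eq:target} follows from Theorem \ref{thm:main}.

Conversely, assume \eqref{eq:target}, fix $0<R'<R$ and let $m=\lfloor nR'\rfloor$. Splitting by types $q_1,\ldots,q_L$ gives $\phi^{\otimes m}=\bigoplus_j\sqrt{\gamma_j}\GHZ_{M_j}$, where the summands are orthogonal at every party. Here $L$ is polynomial in $n$, $M_j\le2^{nR'H(q_j)}$ and $\gamma_j\le2^{-mD(q_j\|q)}$. By \eqref{eq:target} we have $R'H(q_j)<\lambda_{\max}$.

Theorem \ref{thm:main} gives LOCC protocols producing $\GHZ_{M_j}$ with probabilities $p_j\ge2^{-n\cE(R'H(q_j))-o(n)}$, uniformly in $j$. For the uniformity, use the first rate exceeding $R'H(q_j)$ in a fine finite grid in $[0,\lambda_{\max}]$, reduce the number of levels, and recall that $\cE$ is continuous. Convexity and $\cE(0)=0$ imply $\cE(R'H(q_j))\le(R'/R)\cE(RH(q_j))$. Hence $p:=\min_jp_j/\gamma_j\ge2^{-nr-o(n)}$. Lower the success probability of the $j$-th protocol to $p\gamma_j$.

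From $o(n)$ further copies the parties obtain $\GHZ_L$ with probability $2^{-o(n)}$. They then hold $L^{-1/2}\bigoplus_{j=1}^L\psi^{\otimes n}$. We now use a fact from \cite{JV}: if trace-nonincreasing LOCC converts an unnormalized vector $\xi$ into $\xi'$, then it converts $\xi\oplus\chi$ into $\xi'\oplus\chi$ for every $\chi$. (Each local Kraus operator is extended to the other summand by $\sqrt\pi\,I$, where $\pi$ is the probability of its outcome given the earlier outcomes and eventual success.) Applying the $j$-th protocol to the $j$-th summand for each $j$ in turn yields $\sqrt{p/L}\,\phi^{\otimes m}$. Let $R'$ tend to $R$ slowly with $n$.
\end{proof}

All of these results concern targets shared by every party. We have not determined the exponent when some of the parties only assist.

\end{document}
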